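# Optimal inference for recurrent events through conditional estimating equations: the information in a short study

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression for the conditional mean of the gap times between recurrent events, when the last gap is right censored and no distribution is specified. We assume only that the mean of its unobserved part lies in a known range. We derive a lower bound on the length of every uniformly valid equal-tailed confidence interval, and we construct a uniformly valid interval that attains it. The match includes the constant when the range is correctly centred. It holds at parametric and slower rates, with no logarithmic loss for adaptation. At the parametric rate, a gap is fully informative if its conditional probability of being censored is well below $n^{-1/2}$, and uninformative if it is well above. For Weibull-type tails this gives a sharp threshold for the length of a study, a power of $\log n$. Above it, a simple trimmed estimating equation attains the optimal variance without imputation.

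## 1. Introduction

### 1.1 Background

In a recurrent event study, each of $n$ subjects is followed for a limited time and the gaps between successive events are recorded. Menstrual cycles and intervals between asthma attacks are standard examples. Murphy, Bentley and O'Hanesian [17] and Clement and Strawderman [7] adapted generalized estimating equations [14] to such data. They specify only the mean and variance of each gap, given the history of the subject.

The difficulty lies in the last gap, which is usually incomplete. It tends to be long, so deleting it causes bias. In [7] its moments are imputed from a specified error distribution, and consistency depends on that choice. Schiopu-Kratina, Liu, Alvo and Bergeron [19] sought to remove this parametric ingredient, with short studies particularly in mind. They impute from the observed data under their condition (B), which says that the mean of a censored standardized gap does not depend on the earlier history. This is a substantial restriction, because the history typically affects the time that remains, and a censored gap must exceed that time.

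Three questions remain. What accuracy is possible without a specified distribution and without (B)? Which estimating equation achieves it? How short can the study be?

### 1.2 Our contribution

Suppose that the mean unobserved part of a censored gap is known to within $\pm\Delta$. For gap $j$ of subject $i$, let $\pi_{ij}$ be the conditional probability of censoring, $v_{ij}$ the conditional variance, and $\dot\mu_{ij}$ the gradient of the conditional mean in the regression parameter $\theta$. We show that inference on $c^T\theta$ is governed by

$$
\ell_n=\max\Big\{c^Th:\ E\sum_{i,j}\frac{(|\dot\mu_{ij}^Th|-\Delta\pi_{ij})_+^2}{v_{ij}}\le z^2\Big\},\tag{1.1}
$$

where $z$ is a normal quantile. Without censoring, this is the classical bound for conditional moment models [6].

Theorems 3.1 and 3.2 identify $\ell_n$ as the optimal half-length. Our interval is valid uniformly over the whole model. To attain $\ell_n$, it needs the parameter to be estimable and the censoring probability to be learnable to a modest accuracy. We show that the exponent in the latter requirement cannot be improved.

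Theorem 4.1 answers the third question. Suppose, for instance, that the gaps have exponential tails with scale $\beta$, and that everyone is followed for a time $T$. If $T/\log n$ tends to a limit below $\beta/2$, root-$n$ inference is impossible. If the limit is above $\beta/2$, the study is worth an uncensored study of length $T-(\beta/2)\log n$. Theorem 4.2 attains this variance by discarding all gaps, complete or not, that start too close to the end. It also gives the limit law of the overdispersion estimator.

Section 2 introduces the model and the bound, Section 3 contains the main theorems, and Section 4 treats the length of the study. We compare our results with earlier work in Section 5. The longer proofs are in the appendices.

## 2. The model and basic assumptions

### 2.1 Model assumptions and examples

The subjects are independent with a common law $P$, which may depend on $n$. We usually omit the index $i$. Events occur at times $0=S_0<S_1<\cdots$, the gaps are $Y_j=S_j-S_{j-1}$, and observation ends at time $C>0$. Let $\tau=\min\{j:S_j\ge C\}$. For $j\le\tau$, put

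$$
X_j=\min(Y_j,C-S_{j-1}),\qquad I_j=1\{Y_j>X_j\},\qquad O_j=Y_j-X_j .
$$

We call $O_j$ the *overshoot*.

The history $H_j$ takes values in a standard Borel space. It records everything known when gap $j$ starts, including $j$, $H_{j-1}$, $X_{j-1}$ and the current covariates. If the end of follow-up is scheduled in advance, $C$ is part of $H_1$. The data are $(H_j,X_j,I_j)_{j\le\tau}$. Conditioning on $H_j$ always includes the event $\{\tau\ge j\}$. Since $H_j$ contains $j$, we also omit $j$.

Let $K=K_n$ be known, with $\log n\le K=n^{o(1)}$. We write $x\lesssim y$ if $x\le K^ky$ for some fixed $k$, and $x\ll y$ if $K^kx/y\to0$ for every $k$. Inequalities are understood for large $n$.

The analyst specifies a mean $\mu_\theta(H)$, a working scale $V_\theta(H)>0$, an imputed overshoot $a(H,X)$ and a tolerance $\Delta$. The parameter ranges over a fixed compact convex set $\Theta\subset\mathbb R^p$. Dots denote derivatives in $\theta$, which are assumed continuous. Throughout,

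$$
|\mu|,\ |\dot\mu|,\ \|\ddot\mu\|,\ V,\ 1/V,\ |\dot V|\le K,\qquad 1/K\le\Delta\le a\le K.\tag{2.1}
$$

We put $\kappa=\sup\|\ddot\mu\|$, and a subscript $0$ denotes evaluation at $\theta_0$.

**Definition 2.1.** The model $\mathcal P_n$ consists of all pairs $(P,\theta_0)$ such that $\tau\le K$, $C\le K$, and

- **(A)** $E[Y\mid H]=\mu_0(H)$;
- **(O)** $m(H,X)=E[O\mid H,X,I=1]$ satisfies $|m-a|\le\Delta$.

A law has *margin* $\rho\in(0,1]$ if $|m-a|\le(1-\rho)\Delta$.

Assumption (A) is the mean part of the standing assumptions in [7, 19]. Assumption (O) replaces the parametric imputation and condition (B). With $a=\Delta$ it says only that the mean overshoot is at most $2\Delta$, a bound that may grow with $n$. Margin 1 means that the imputation is correct on average. The shape of the gap distribution may depend on the history in any way.

**Example 2.1.** The model of [17], used in [7, 19], is

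$$
\mu_j=\gamma_0+\gamma_1x_j+f_j\sum_{l<j}(Y_l-\gamma_0-\gamma_1x_l),\qquad V_j^2=1+f_j,\qquad f_j=\frac{\varrho}{1+(j-2)\varrho}.
$$

Suppose that the covariates are bounded, $\varrho$ lies in a compact subinterval of $(0,1)$, and $C$ and $\tau$ are bounded by $n^{o(1)}$. Then the bounds on $\mu$ and $V$ in (2.1) hold for a suitable $K$. The gaps may be unbounded, since those that enter a history sum to less than $C$.

Fix a unit vector $c$ and $\alpha\in(0,1/2)$. Put $\psi=c^T\theta_0$ and $z=\Phi^{-1}(1-\alpha)$.

**Definition 2.2.** A sequence of intervals $[\psi^-,\psi^+]$ is *honest* if

$$
\limsup_n\ \sup_{\mathcal P_n}\ \max\{P(\psi^->\psi),\ P(\psi^+<\psi)\}\le\alpha .
$$

### 2.2 Weighted estimating functions and the information bound

For a function $\phi$ of $(H,X,I)$, let

$$
\nu(\phi)=nE\sum_{j\le\tau}\phi(H_j,X_j,I_j).
$$

We write $\nu(A)$ for $\nu(1_A)$. Put $\pi(H)=P(I=1\mid H)$ and $e_\theta=X+aI-\mu_\theta$. By (A) and (O),

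$$
|E[e_0\mid H]|\le\Delta\pi.\tag{2.2}
$$

We evaluate efficiency at laws for which the working variance is correct:

- **(V)** $\operatorname{var}(Y\mid H)=v:=\sigma^2V_0^2$ with $1/K\le\sigma^2\le K$, and $E[O^2\mid H,I=1]\le K$.

To the estimating function $\sum_{i,j}w(H_{ij})e_{\theta,ij}$ we attach the cost

$$
L(w)=\Delta\nu(|w|\pi)+z\,\nu(w^2v)^{1/2},
$$

which adds its largest possible bias to its sampling error.

Let $\operatorname{soft}(x,t)=\operatorname{sign}(x)(|x|-t)_+$. For bounded $g=g(H)$, define

$$
N_\rho(g)=\inf\{s>0:\ \nu(\operatorname{soft}(g,s\rho\Delta\pi)^2/v)\le s^2z^2\},\qquad N=N_1 .
$$

This is a seminorm, monotone in $|g|$. Its unit ball consists of the sums $g'+g''$ with $|g'|\le\rho\Delta\pi$ and $\nu(g''^2/v)\le z^2$. Hence $N\le N_\rho\le N/\rho$ and, by the Cauchy–Schwarz inequality,

$$
|\nu(wg)|\le L(w)N(g).\tag{2.3}
$$

Let $\ell_n(\rho)=\sup\{c^Th:N_\rho(\dot\mu_0^Th)\le1\}$. Then $\ell_n=\ell_n(1)$ is (1.1), and

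$$
\rho\ell_n\le\ell_n(\rho)\le\ell_n .
$$

**Definition 2.3.** A sequence in $\mathcal P_n$ is *regular* if (V) holds, $\theta_0$ is an interior point at distance at least $1/K$ from $\partial\Theta$, and there is $r=r_n\ll1$ such that

$$
|\theta-\theta_0|\le rN(\mu_\theta-\mu_0)\quad(\theta\in\Theta),\qquad \kappa r^2N(1)\ll1.\tag{2.4}
$$

Letting $\theta\to\theta_0$ gives $|h|\le rN(\dot\mu_0^Th)$ for all $h$. Since $N(g)\lesssim\sqrt n\|g\|_\infty$, we have $n^{-1/2}\lesssim\ell_n\le r$.

**Remark 2.1.** For a linear mean, (2.4) says exactly that the bound (1.1) is at most $r$ in every direction $c$. No particular rate is imposed, and different directions may have different rates. For a nonlinear mean, the second part of (2.4) holds whenever $r\ll n^{-1/4}$.

**Lemma 2.1.** Let $F(H)$ be vector valued, with $|F|\le K$ and $|h|\le rN(F^Th)$ for all $h$. For a unit vector $c$, let $\ell(c)=\max\{c^Th:N(F^Th)\le1\}$. Then

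$$
\ell(c)=\min\{L(w):\nu(wF)=c\}.
$$

The minimum is attained at $w=\lambda\operatorname{soft}(F^Th,\Delta\pi)/v$, for some $|h|\le r$ and $0<\lambda\le\ell(c)/z^2$. In particular, $\|w\|_\infty\lesssim r\ell(c)$. The lemma also holds if $\pi$ is replaced throughout by any function with values in $[0,1]$.

*Proof.* By (2.3), every feasible $w$ has $L(w)\ge\ell(c)$. The function $J(h)=\nu(\operatorname{soft}(F^Th,\Delta\pi)^2/v)$ is convex and continuously differentiable, $J(0)=0$, and $\{J\le z^2\}$ is compact. At a maximizer of $c^Th$ on this set, the Lagrange conditions give $J(h)=z^2$ and $c=\lambda\nabla J(h)/2=\nu(wF)$, with $\lambda>0$. Therefore

$$
\ell(c)=\nu(wF^Th)=\Delta\nu(|w|\pi)+\lambda z^2=L(w).\qquad\square
$$

Thus the optimal weight is the usual GEE weight, shrunk towards zero in proportion to the probability of censoring.

## 3. Optimal confidence intervals

### 3.1 The lower bound

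**Theorem 3.1.** Consider a regular sequence with margin $\rho\in[1/K,1]$. For every honest sequence of intervals and every $t\in(0,1)$,

$$
\liminf_n P\{\psi^+\ge\psi+t\ell_n(\rho)\}\ge\Phi((1-t)z)>\tfrac12 .
$$

The same holds for $\{\psi^-\le\psi-t\ell_n(\rho)\}$. Hence the length is at least $2t\ell_n(\rho)$ with probability at least $2\Phi((1-t)z)-1-o(1)$.

If $\pi>0$, the conclusions remain true when honesty is required only at laws for which $\operatorname{var}(Y\mid H)$ is exactly proportional to $V_0^2$.

*Proof.* Let $h$ attain $\ell_n(\rho)$, so that $|h|\le r$. Put $\theta=\theta_0+th\in\Theta$ and $g=\mu_\theta-\mu_0$. Fix $t'\in(t,1)$. By (2.4),

$$
N_\rho(g)\le t+\kappa r^2N(1)/\rho\le t'.
$$

Let $g''=\operatorname{soft}(g,t'\rho\Delta\pi)$ and $g'=g-g''$. Then

$$
|g'|\le t'\rho\Delta\pi,\qquad \nu(g''^2/v)\le t'^2z^2,\qquad \pi\lesssim r\ \text{ on }\{g''\ne0\}.
$$

We construct a law $Q$ with mean $\mu_\theta$. The shift $g''$ is obtained by tilting the observed data, and $g'$ is hidden in the overshoot.

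Let $\tilde e=X+mI-\mu_0$ and $\tilde v=E[\tilde e^2\mid H]$. We have $E[\tilde e\mid H]=0$, $|\tilde e|\le4K$ and $0\le v-\tilde v\le K\pi$. Thus $\tilde v/v\to1$ uniformly on $\{g''\neq0\}$. Put $\zeta=g''\tilde e/\tilde v$ on this set and $\zeta=0$ elsewhere. Then $\|\zeta\|_\infty\lesssim r$.

Multiply the conditional law of $(X,I)$ given $H$ by $1+\zeta$. Leave unchanged the law of $H_1$, the law of the overshoot given $(H,X,I)$, and the conditional law of stopping or moving to the next history. The conditional mean becomes $\mu_0+g''$. The censoring probability becomes $\pi'=(1+o(1))\pi$, uniformly.

Next, multiply the overshoot by $(m+\delta)/m$, where $\delta=g'/\pi'$ and $0/0=0$. Since $|\delta|<\rho\Delta\le m$, this factor is positive and (O) is preserved. The conditional mean is now $\mu_\theta$, so $(Q,\theta)\in\mathcal P_n$.

The likelihood ratio of the observed data is $\prod_{i,j}(1+\zeta_{ij})$. Take any subsequence along which $\nu(\zeta^2)=\nu(g''^2/\tilde v)$ converges, say to $s^2\le t'^2z^2$. Under $P$, the sums $\sum_j\zeta_{ij}$ are independent, centred and bounded by $K\|\zeta\|_\infty\to0$. Their terms are martingale differences, so their total variance is $\nu(\zeta^2)$. Also, $\sum_{i,j}\zeta_{ij}^2$ has mean $\nu(\zeta^2)$ and variance at most $K\|\zeta\|_\infty^2\nu(\zeta^2)\to0$. The log likelihood ratio therefore converges to $\mathcal N(-s^2/2,s^2)$.

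By the Neyman–Pearson lemma and Le Cam's third lemma [20], events of $Q$-probability at least $\Phi(z)-o(1)$ have $P$-probability at least $\Phi(z-s)-o(1)$. By honesty this applies to $\{\psi^+\ge c^T\theta\}$. Let $t'\downarrow t$. For the lower endpoint, replace $h$ by $-h$.

Finally, suppose that $\pi>0$. Since $\operatorname{var}_Q(Y\mid H)$ is bounded, it is at most $\tilde\sigma^2V_\theta^2$ for some $\tilde\sigma$. Multiply the overshoot by a further positive factor, conditionally independent given $H$, with mean one and variance

$$
\{\tilde\sigma^2V_\theta^2-\operatorname{var}_Q(Y\mid H)\}/E_Q[O^2\mid H].
$$

The variance becomes $\tilde\sigma^2V_\theta^2$, while (A), (O) and the observed law are unchanged. $\square$

**Remark 3.1.** The law $Q$ preserves any scheduled follow-up, so the bound applies to deterministic censoring. If $\pi\ge\pi_0>0$, every change in $\theta$ smaller than $\rho\Delta\pi_0/\sup|\dot\mu|$ can be hidden entirely in the overshoot. In a fixed design of this kind, $\theta_0$ is not identified.

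### 3.2 An interval that attains the bound

Split the subjects into three samples, of sizes $n_0=n_1=\lceil n/K\rceil$ and $n_2=n-2n_1$. For $l=0,1,2$, let

$$
\hat\nu_l(\phi)=\frac n{n_l}\sum_{i\in\text{sample }l}\ \sum_{j\le\tau_i}\phi(H_{ij},X_{ij},I_{ij}).
$$

Put $\omega(\phi)=\|\phi\|_\infty+n^{-5}$ and $\bar e_\theta=|e_\theta|+\Delta I$, so that $\bar e_\theta\le4K$. As usual, suprema and selections are taken to be measurable.

**Step 1.** From sample 0, compute any estimator $\hat\pi$ of $\pi$ with values in $[0,1]$. Let $F_{\theta,\theta'}=\int_0^1\dot\mu_{\theta+t(\theta'-\theta)}\,dt$ and

$$
\mathcal W=\{\operatorname{soft}(u^TF_{\theta,\theta'},s\hat\pi)/V_\theta^2:\ \theta,\theta'\in\Theta,\ |u|\le1,\ 0\le s\le1\}.
$$

**Step 2.** Let $\tilde\Theta$ be the set of $\theta\in\Theta$ such that

$$
\hat\nu_1(we_\theta-\Delta|w|I)\le K^{10}\{\hat\nu_1(w^2)^{1/2}+\omega(w)\}\quad\text{for all }w\in\mathcal W.
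$$

Choose $\tilde\theta\in\tilde\Theta$. If the set is empty, report the real line.

**Step 3.** For $l=1,2$, define

$$
M_l(w)=\sup_{\theta\in\tilde\Theta}\big|\hat\nu_l(w(\mu_\theta-\mu_{\tilde\theta}))-c^T(\theta-\tilde\theta)\big|,
$$

$$
\Lambda_l(w)=\Delta\hat\nu_l(|w|I)+z\sup_{\theta\in\tilde\Theta}\hat\nu_l(w^2\bar e_\theta^2)^{1/2}+KM_l(w)+K^7\omega(w).
$$

Let $\hat w$ minimize $\Lambda_1(w)+K^{12}\omega(w)$ over $\mathcal W$.

**Step 4.** Put $\hat\psi=c^T\tilde\theta+\hat\nu_2(\hat we_{\tilde\theta})$, and report $\psi^\pm=\hat\psi\pm\Lambda_2(\hat w)$.

The first term of $\Lambda_l$ estimates the largest bias by a weighted count of censored gaps. Thus $\hat\pi$ affects the length of the interval but not its validity. For the length we need:

- **(L)** There are $\varepsilon_n\to0$ and $B_n\ll1/r$ such that $\nu\big((|\hat\pi-\pi|-\varepsilon_n\pi)_+\big)\le B_n$ with probability tending to one.

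**Theorem 3.2.**

(a) The interval is honest, whatever the estimator $\hat\pi$.

(b) Along every regular sequence satisfying (L), its length is at most $(2+o_P(1))\ell_n$.

(c) If, in addition, the margin is 1, then $\limsup_nP(\psi^+\ge\psi+t\ell_n)\le1/2$ for every $t>1$, and likewise for the lower endpoint.

The proof is in Appendix A. At margin 1, Theorems 3.1 and 3.2 show that $2\ell_n$ is the smallest length that can be guaranteed with probability tending to one. They also show that $\ell_n$ is the smallest median excess of either endpoint. At margin $\rho$, the interval is optimal to within the factor $\ell_n/\ell_n(\rho)\le1/\rho$. Section 4 gives conditions under which this factor tends to one.

### 3.3 Estimating the censoring probability

We have $|\hat\pi-\pi|\le\pi/K+(K+1)(\sqrt{\hat\pi}-\sqrt\pi)^2$. Hence (L) holds if $\nu((\sqrt{\hat\pi}-\sqrt\pi)^2)\le B_n\ll1/r$ with probability tending to one. At the parametric rate, a Hellinger error slightly below $n^{-1/4}$ is therefore enough. Smoothness of $\pi$ is not necessary.

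**Proposition 3.1.** Suppose that the sets $\{\pi\le t\}$, $0\le t\le1$, belong to a known class $\mathcal A$ of Vapnik–Chervonenkis (VC) dimension $d\ge1$. There is an estimator such that, with probability tending to one,

$$
\nu\big((|\hat\pi-\pi|-7\pi/K)_+\big)\lesssim d.
$$

Thus (L) holds if $d\ll1/r$.

**Example 3.1.** Suppose that follow-up is scheduled and that the standardized gaps have a common conditional distribution, as in [7], but that this distribution is unknown. The nontrivial level sets of $\pi$ have the form $\{C-S_{j-1}-\mu_\theta\ge xV_\theta\}$. For a linear mean and constant scale they are half-spaces. In Example 2.1 they are defined by a fixed number of polynomial inequalities of fixed degree. In both cases $d$ is bounded [12], so (L) holds along every regular sequence.

At the parametric rate, Proposition 3.1 allows $d$ almost as large as $n^{1/2}$. No procedure can go substantially further.

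**Proposition 3.2.** Let $0<\delta<1/2$. There is a model with $d=\lceil n^{1/2+\delta}\rceil$ possible histories and the following property. For every honest sequence of intervals, there is a regular sequence with margin 1 and $r=\ell_n\asymp n^{-1/2}$ along which the length is at least $n^{(\delta-1)/2}$ with probability at least $1-2\alpha-o(1)$.

Both propositions are proved in Appendix B.

## 4. The length of the study

### 4.1 Which gaps are informative

For a set $A$ of histories, let $\mathcal I(A)=\nu(1_A\dot\mu_0\dot\mu_0^T/v)$. This is the information these gaps would carry if they were never censored.

**Proposition 4.1.** Suppose that $\lambda_{\min}(\mathcal I(A))\gtrsim n$, and put $\ell_A=z\{c^T\mathcal I(A)^{-1}c\}^{1/2}$.

(a) If $\sup_A\pi\ll n^{-1/2}$, then $\ell_n\le(1+o(1))\ell_A$.

(b) If $\inf_{A^c}\pi\gg n^{-1/2}$, then $\ell_n(\rho)\ge\ell_A$ for all $\rho\in[1/K,1]$.

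*Proof.* For (a), take $w=1_Ac^T\mathcal I(A)^{-1}\dot\mu_0/v$. Then $\nu(w\dot\mu_0)=c$ and $z\nu(w^2v)^{1/2}=\ell_A$. Moreover, $\Delta\nu(|w|\pi)\lesssim\sqrt n\,\ell_A\sup_A\pi\ll\ell_A$. Apply (2.3).

For (b), take $h=z^2\mathcal I(A)^{-1}c/\ell_A$. Then $c^Th=\ell_A$ and $h^T\mathcal I(A)h=z^2$, so $|h|\lesssim n^{-1/2}$. Hence $|\dot\mu_0^Th|\le\rho\Delta\pi$ outside $A$, and $N_\rho(\dot\mu_0^Th)\le1$. $\square$

If few gaps have small censoring probabilities, the rate is slower.

**Example 4.1.** Let $\mu_\theta=\theta$ and $V=1$, with a fixed law and fixed $\Delta$. Suppose that $\nu(\pi\le t)/n\sim bt^s$ as $t\downarrow0$, where $b,s>0$. As $h\downarrow0$, the expectation in (1.1) is asymptotic to $2nbh^{2+s}/\{(1+s)(2+s)\sigma^2\Delta^s\}$. Hence

$$
\ell_n\sim\Big\{\frac{(1+s)(2+s)\sigma^2z^2\Delta^s}{2bn}\Big\}^{1/(2+s)}.
$$

Under (L), our interval attains this half-length without knowing $b$, $s$ or $\sigma$.

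### 4.2 A sharp threshold

We now fix the law of the infinite sequence of gaps and covariates, and follow everyone up to $C=T=T_n=n^{o(1)}$.

**Condition 4.1.**

1. The conditional mean and variance of every gap are $\mu_0$ and $v=\sigma^2V_0^2$, with $\theta_0$ interior to $\Theta$. The functions $\mu$, $V$, $1/V$ and their first three derivatives are bounded by a constant. The gaps are at least $y_0>0$.
2. For some $\beta,\gamma>0$, $-\log P(Y>y\mid H)\sim(y/\beta)^\gamma$ as $y\to\infty$, uniformly in $H$. For some $k$ and all $y\geq0$, the first two moments of $Y-y$, given $H$ and $Y>y$, lie between $(2+y)^{-k}$ and $(2+y)^k$.
3. As $s\to\infty$, $s^{-1}E\sum_{S_{j-1}<s}\dot\mu_0\dot\mu_0^T/v$ tends to a positive definite matrix $\Gamma$. For some $s_0,c_0>0$ and all $\theta\in\Theta$,
$$E\sum_{S_{j-1}<s_0}(\mu_\theta-\mu_0)^2\ge c_0|\theta-\theta_0|^2.$$

Normal tails have $\gamma=2$, and exponential or gamma tails have $\gamma=1$. Take $a=\Delta=(2+T)^k$ and $K=(2+T)^{2k+2}+\log n$. The law then belongs to $\mathcal P_n$, satisfies (V), and has margin $1/K$. Define

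$$
D_n=\beta\big(\tfrac12\log n\big)^{1/\gamma}.
$$

To first order, this is the $(1-n^{-1/2})$-quantile of a gap.

**Theorem 4.1.** Assume Condition 4.1 and $T/D_n\to q\in(0,\infty]$. Then the sequence is regular, and the following hold uniformly in $\rho\in[1/K,1]$.

(a) If $q<1$, then $\ell_n(\rho)=n^{-q^\gamma/2+o(1)}$.

(b) If $q=1$, then $\sqrt{nT}\,\ell_n(\rho)\to\infty$.

(c) If $q>1$, then

$$
\ell_n(\rho)\sim z\Big\{\frac{c^T\Gamma^{-1}c}{n(T-D_n)}\Big\}^{1/2}.
$$

*Proof.* Here $\pi=P(Y>T-S_{j-1}\mid H)$. For each fixed $x>0$,

$$
P(Y>xD_n\mid H)=n^{-x^\gamma/2+o(1)}\quad\text{uniformly in }H.\tag{4.1}
$$

Let $A=\{S_{j-1}<s_0\}$ and $g=\mu_\theta-\mu_0$. Applying (2.3) with $w=g1_A$ gives

$$
\sqrt{c_0n}\,|\theta-\theta_0|\le\nu(g^21_A)^{1/2}\lesssim(1+\sqrt n\sup\nolimits_A\pi)\,N(g).
$$

The first part of (2.4) thus holds with $r=n^{-\min(q,1)^\gamma/2+o(1)}$. The second follows from $N(1)\lesssim\min(\sqrt n,1/\inf\pi)$ and (4.1).

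If $q<1$, then $\inf\pi=n^{-q^\gamma/2+o(1)}$. The vector $h=(\rho\Delta\inf\pi/K)c$ satisfies $N_\rho(\dot\mu_0^Th)\le1$. Together with $\ell_n\le r$, this proves (a).

For $q\ge1$, let $A_\pm=\{S_{j-1}<T-(1\mp\varepsilon)D_n\}$. By (4.1), $\pi\gg n^{-1/2}$ outside $A_+$ and $\pi\ll n^{-1/2}$ on $A_-$. For small $\varepsilon$,

$$
\mathcal I(A_\pm)=n\{T-(1\mp\varepsilon)D_n\}(\Gamma+o(1)),
$$

where we use $A_-$ only if $q>1$. Apply Proposition 4.1 and let $\varepsilon\downarrow0$. $\square$

In case (c), the bound is free of the imputation, the tolerance and the margin. The constants in Theorems 3.1 and 3.2(b) then agree even when the imputation is wrong.

### 4.3 The asymptotic normality of trimmed estimators

Above the threshold, a much simpler procedure has the same precision. Let $\eta=(\theta^T,\sigma^2)^T$, with true value $\eta_0$. We use the complete-data estimating functions of [7, 19], with unit weights in the second equation:

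$$
\varphi_j(\eta)=\begin{pmatrix}\dot\mu_\theta(Y_j-\mu_\theta)/V_\theta^2\\ (Y_j-\mu_\theta)^2/V_\theta^2-\sigma^2\end{pmatrix}.
$$

Put $k_n=\lceil\sqrt n\exp(-\sqrt{\log n})\rceil$. Let $\hat D$ be the $k_n$th largest observed length among the censored gaps, or zero if there are fewer than $k_n$ of them. Solve

$$
\sum_i\sum_{j\le\tau_i}1\{S_{i,j-1}<T-\hat D\}(1-I_{ij})\,\varphi_{ij}(\eta)=0.\tag{4.2}
$$

This equation does not involve $a$, $\Delta$, $\pi$, $\beta$ or $\gamma$.

**Theorem 4.2.** Assume Condition 4.1 and $T/D_n\to q\in(1,\infty]$. Suppose that, at $\eta_0$ and as $s\to\infty$,

$$
s^{-1}E\sum_{S_{j-1}<s}\varphi_j\varphi_j^T\to\Sigma,\qquad -s^{-1}E\sum_{S_{j-1}<s}\frac{\partial\varphi_j}{\partial\eta^T}\to\mathcal D,
$$

with $\mathcal D$ invertible. Then $\hat D/D_n\to1$ in probability. With probability tending to one, (4.2) has a root $\hat\eta$, and

$$
\sqrt{n(T-D_n)}\,(\hat\eta-\eta_0)\to\mathcal N\big(0,\mathcal D^{-1}\Sigma(\mathcal D^{-1})^T\big).
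$$

The $\theta$-block of this covariance is $\Gamma^{-1}$, in agreement with Theorem 4.1(c).

The proof is in Appendix C. This is a statement at each fixed law; uniform validity over $\mathcal P_n$ is provided by Theorem 3.2.

## 5. Comparison with similar results and conclusion

The limit theorems in [7, 19] obtain identification from a specified error distribution or from condition (B). Our results describe what is possible without either restriction. For independent gaps without covariates, Glynn and Heidelberger [10] studied the bias and limit laws of particular estimators under a time constraint, in the setting of parallel simulation. Our trimming rule has analogues in their deletion of an initial transient [11] and in trimming by the propensity score [8].

The optimization in Lemma 2.1 is an instance of the theory of approximately linear models of Sacks and Ylvisaker [18] and of Donoho's modulus of continuity [9]. Armstrong and Kolesár [3, 4] developed the corresponding confidence intervals and efficiency bounds. In those works the set of possible biases is specified, and [4] treats finitely many moments at the root-$n$ scale. Here the bias bound $\Delta\pi$ is an unknown function of the history. The rate is also unknown, and it is determined by the censoring.

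Inequality (2.2) is a conditional moment inequality of the kind that arises with interval outcomes [16]. Example 4.1 is a case of irregular identification [13]. For general conditional moment inequalities, Armstrong [1] obtains adaptive rates with a logarithmic factor. Under a sign restriction, he shows that an iterated logarithm is unavoidable [2]. Our model avoids both losses because its bias bound is proportional to a small observable probability, which can be estimated with vanishing relative error. Ma, Verchand, Gao and Samworth [15] study adaptive intervals for a population mean with missing data. Their model does not have histories through which the missingness probability can approach zero.

Our optimality claims have the following limits.

- They concern equal-tailed intervals for the regression parameter. We give no lower bound for $\sigma^2$.
- The constant is exact at margin 1 and in the setting of Theorem 4.1(c). In general it is within the factor $1/\rho$.
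- Further knowledge, such as independence of a random censoring time from the whole process, defines a smaller model that may allow shorter intervals.
- The powers of $K$ in Section 3.2 were chosen for the proofs. Equation (4.2) is the form suited to computation.

We conclude that the information in a gap is determined by its chance of being censored, assessed when it starts. With Weibull-type tails, follow-up of polylogarithmic length suffices for efficient distribution-free inference, and the cost of censoring is the last $D_n$ units of follow-up.

## Appendix A. Proof of Theorem 3.2

We condition on sample 0 throughout.

### A.1 Three lemmas

**Lemma A.1.** Consider a family of functions $\phi$ indexed by a fixed bounded subset of a Euclidean space. Suppose that their sup norms are $\lesssim1$, and that the family is Lipschitz in sup norm with constant $\lesssim1$. Uniformly over $\mathcal P_n$, with probability $1-O(1/n)$, all its members satisfy, for $l=1,2$,

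$$
|\hat\nu_l(\phi)-\nu(\phi)|\le K^4\{\nu(\phi^2)^{1/2}+\|\phi\|_\infty+n^{-10}\},\tag{A.1}
$$

$$
|\hat\nu_l(\phi^2)^{1/2}-\nu(\phi^2)^{1/2}|\le2K^4\omega(\phi).\tag{A.2}
$$

*Proof.* The sum of $\phi$ over one subject is bounded by $K\|\phi\|_\infty$ and has second moment at most $K\nu(\phi^2)/n$. Since $n/n_l\le K$, Bernstein's inequality bounds the left side of (A.1) by

$$
K\{2x\nu(\phi^2)\}^{1/2}+2K^2x\|\phi\|_\infty
$$

with probability at least $1-2e^{-x}$. The family has an $n^{-12}$-net in sup norm of size polynomial in $n$. A union bound with $x=O(\log n)=O(K)$ gives (A.1).

Apply (A.1) to the squares, using $\nu(\phi^4)\le\|\phi\|_\infty^2\nu(\phi^2)$. Then (A.2) follows because, for nonnegative numbers, $|u^2-u'^2|\le xu'+y^2$ implies $|u-u'|\le x+y$. $\square$

The lemma applies to $w$, $|w|I$, $w\bar e_\theta$, $we_\theta-\Delta|w|I$ and $w(\mu_\theta-\mu_{\theta'})$, with $w\in\mathcal W$ and $\theta,\theta'\in\Theta$. Let $\Omega_n$ be the event that its conclusions hold for these five families.

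**Lemma A.2.** Let $\phi$ be nonrandom, with $E[\phi\mid H]\le0$ and $|\phi|\le4Kb$ for some $b>0$. For fixed $x\ge0$, uniformly in $\phi$, $b$ and $P$,

$$
P\{\hat\nu_2(\phi)>x\nu(\phi^2)^{1/2}+K^6b\}\le1-\Phi(x)+o(1).
$$

*Proof.* We have $\hat\nu_2(\phi)\le U:=\hat\nu_2(\phi-E[\phi\mid H])$. The variable $U$ is a sum of $n_2$ independent centred terms, each bounded by $16K^2b$. By orthogonality of martingale differences, its variance $s^2$ is at most $(n/n_2)\nu(\phi^2)$.

If $s\le K^4b$, Chebyshev's inequality bounds the probability by $K^{-4}$. Otherwise, the Berry–Esseen theorem bounds it by $1-\Phi(x\sqrt{n_2/n})+O(K^{-2})$. $\square$

**Lemma A.3.** Assume regularity and the inequality in (L). For $F$ and $c$ as in Lemma 2.1, there is $w=\operatorname{soft}(u^TF,s\hat\pi)/V_0^2$, with $|u|\le1$ and $0\le s\le1$, such that

$$
\nu(wF)=c,\qquad L(w)\le(1+o(1))\ell(c),\qquad\|w\|_\infty\lesssim r\ell(c).
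$$

These bounds are uniform in $F$ and $c$.

*Proof.* Define $\hat L$ and $\hat N$ with $\hat\pi$ in place of $\pi$. For every bounded $w$,

$$
|\hat L(w)-L(w)|\le\varepsilon_nL(w)+\Delta B_n\|w\|_\infty.\tag{A.3}
$$

Since $rB_n\ll1$, the minimizer in Lemma 2.1 has $\hat L$-value at most $(1+o(1))\ell(c)\le2r$. This holds for every unit $c$, so (2.3) for $\hat\pi$ gives $|h|\le2r\hat N(F^Th)$.

We may therefore apply Lemma 2.1 with $\hat\pi$. It yields $w$ with $\nu(wF)=c$, $\hat L(w)\le(1+o(1))\ell(c)$ and $\|w\|_\infty\lesssim r\ell(c)$. A second use of (A.3) bounds $L(w)$. Finally, $u=\lambda h/\sigma^2$ and $s=\lambda\Delta/\sigma^2$ both tend to zero. $\square$

### A.2 Honesty

By (2.2), $\phi=we_0-\Delta|w|I$ satisfies $E[\phi\mid H]\le0$. Also, $|\phi|\le|w|\bar e_0\le4K|w|$. On $\Omega_n$, for all $w\in\mathcal W$,

$$
\hat\nu_1(\phi)\le4K^5\{\nu(w^2)^{1/2}+\omega(w)\}\le K^{10}\{\hat\nu_1(w^2)^{1/2}+\omega(w)\}.
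$$

Hence $\theta_0\in\tilde\Theta$, and the definition of $M_2$ gives

$$
|\hat\psi-\psi-\hat\nu_2(\hat we_0)|\le M_2(\hat w).\tag{A.4}
$$

Take $w=\hat w$, which is independent of sample 2. By (A.4) and (A.2), the event $\Omega_n\cap\{\psi^->\psi\}$ implies

$$
\hat\nu_2(\phi)>z\hat\nu_2(w^2\bar e_0^2)^{1/2}+K^7\omega(w)\ge z\nu(\phi^2)^{1/2}+K^6\omega(w).
$$

By Lemma A.2, applied conditionally on samples 0 and 1, its probability is at most $\alpha+o(1)$, uniformly. Replacing $w$ by $-w$ treats the other endpoint. This proves (a).

### A.3 Length

We work on the intersection of $\Omega_n$ with the event in (L).

*The preliminary set is small.* Let $\theta\in\tilde\Theta$, $\theta\ne\theta_0$. The scalar function

$$
F=\frac{\mu_0-\mu_\theta}{|\theta-\theta_0|}=\frac{(\theta_0-\theta)^TF_{\theta_0,\theta}}{|\theta-\theta_0|}
$$

satisfies the hypothesis of Lemma 2.1, by (2.4). Lemma A.3 gives $w\in\mathcal W$ with $\nu(wF)=1$, $L(w)\le2r$ and $\omega(w)\lesssim r^2$. By (2.2),

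$$
\nu(we_\theta-\Delta|w|I)\ge|\theta-\theta_0|-2L(w).
$$

By Step 2 and Lemma A.1, the left side is $\lesssim L(w)+\omega(w)$. Thus

$$
\operatorname{diam}\tilde\Theta\lesssim r.\tag{A.5}
$$

*The empirical criteria are accurate.* Define $M(w)$ as $M_l(w)$ with $\nu$ in place of $\hat\nu_l$. We claim that, uniformly over $\mathcal W$,

$$
|\Lambda_l(w)-L(w)-KM(w)|\le o(1)L(w)+K^{11}\omega(w).\tag{A.6}
$$

Abbreviate $L(w)$ and $\omega(w)$ to $L$ and $\omega$. Note that $\nu(w^2\pi)\le\omega L/\Delta$ and $\nu(w^2)^{1/2}\lesssim L$. For the first term of $\Lambda_l$, (A.1) gives

$$
\Delta|\hat\nu_l(|w|I)-\nu(|w|\pi)|\le(K^9\omega L)^{1/2}+K^5\omega\le L/K+K^{10}\omega.
$$

For the second term, $\bar e_0^2=(Y-\mu_0)^2$ when $I=0$. Given $H$ and $I=1$, both variables have mean at most $16K^2$, by (V). Hence $|E[\bar e_0^2\mid H]-v|\le16K^2\pi$. Together with (A.2), this gives, for $\theta\in\tilde\Theta$,

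$$
\big|\hat\nu_l(w^2\bar e_\theta^2)^{1/2}-\nu(w^2v)^{1/2}\big|\le8K^5\omega+K|\theta-\theta_0|\nu(w^2)^{1/2}+(16K^3\omega L)^{1/2}.
$$

By (A.5), the right side is at most $o(1)L+K^6\omega$. For the third term, (A.1) and (A.5) give $K|M_l-M|\le o(1)L+K^5\omega$. These bounds prove (A.6).

*Comparison with the optimal weight.* Apply Lemma A.3 to $F=\dot\mu_0$. We obtain $w^\circ\in\mathcal W$ with $\nu(w^\circ\dot\mu_0)=c$, $L(w^\circ)\le(1+o(1))\ell_n$ and $\omega(w^\circ)\ll\ell_n$. Taylor's formula, (2.3), (2.4) and (A.5) give

$$
M(w^\circ)\le L(w^\circ)\,\kappa\,(\operatorname{diam}\tilde\Theta)^2N(1)\ll\ell_n.
$$

By (A.6) and the choice of $\hat w$,

$$
\Lambda_1(\hat w)+K^{12}\omega(\hat w)\le(1+o(1))\ell_n.
$$

In particular, $K^{11}\omega(\hat w)=o(\ell_n)$. Using (A.6) first with $l=1$ and then with $l=2$, we get $\Lambda_2(\hat w)\le(1+o(1))\ell_n$. This proves (b).

Since $M_2\le\Lambda_2/K$, (A.4) now gives $\psi^+-\psi\le\hat\nu_2(\hat we_0)+(1+o_P(1))\ell_n$. At margin 1, $E[e_0\mid H]=0$. Lemma A.2 with $x=0$ and $b=\omega(\hat w)$ proves (c) for $\psi^+$. The lower endpoint is symmetric. $\square$

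## Appendix B. Proofs for the censoring probability

### B.1 Proof of Proposition 3.1

We use the relative deviation inequality of Vapnik and Chervonenkis [5, Theorem 5.1]. Let $P'$ be the empirical law of $n_0$ independent observations, and consider a class of sets with shatter coefficient $\mathcal S$. With probability at least $1-2\delta$, every set $U$ in the class satisfies

$$
|P'U-PU|\le2\{\max(P'U,PU)\log(4\mathcal S(2n_0)/\delta)/n_0\}^{1/2}.
$$

The differences $U=A\setminus A'$ of members of $\mathcal A$ have $\log\mathcal S(2n_0)=O(d\log n)$. For each $j\le K$, apply the inequality with $\delta=1/n$ to the events $\{\tau\ge j,H_j\in U\}$ and to their intersections with $\{I_j=1\}$. Then sum over $j$. With $\varepsilon=1/K$ and $b=K^5d$, we find that, with probability tending to one, all such $U$ satisfy

$$
|\hat\nu_0(U)-\nu(U)|\le\varepsilon\nu(U)+b,\qquad|\hat\nu_0(I1_U)-\nu(\pi1_U)|\le\varepsilon\nu(\pi1_U)+b.\tag{B.1}
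$$

Let $\hat\pi$ be any $[0,1]$-valued function with level sets in $\mathcal A$ such that, for all $t\in[0,1]$ and $A\in\mathcal A$,

$$
\begin{aligned}
\hat\nu_0(I1_U)&\le(1+3\varepsilon)t\hat\nu_0(U)+3b&&\text{for }U=\{\hat\pi\le t\}\setminus A,\\
t\hat\nu_0(U)&\le(1+3\varepsilon)\hat\nu_0(I1_U)+3b&&\text{for }U=A\setminus\{\hat\pi\le t\}.
\end{aligned}
$$

Put $\hat\pi=1$ if there is no such function. Under (B.1), $\pi$ itself qualifies.

Let $t'=(1+7\varepsilon)t\le1$. Apply the first constraint to $U=\{\hat\pi\le t,\ \pi>t'\}$. Apply the second, at level $t'$, to $U=\{\pi\le t,\ \hat\pi>t'\}$. In each case (B.1) gives

$$
(1-\varepsilon)(1+7\varepsilon)t\nu(U)\le(1+3\varepsilon)(1+\varepsilon)t\nu(U)+6b,
$$

so $\nu(U)\le6b/(\varepsilon t)$. Both sets are empty if $t'>1$. Integration in $t$ yields

$$
\nu\big((\pi-(1+7\varepsilon)\hat\pi)_++(\hat\pi-(1+7\varepsilon)\pi)_+\big)\le4\int_0^1\min\Big(nK,\frac{6b}{\varepsilon t}\Big)dt\lesssim d.
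$$

The integrand on the left dominates $(|\hat\pi-\pi|-7\varepsilon\pi)_+$. $\square$

### B.2 Proof of Proposition 3.2

Take $\tau=1$, $\mu_\theta=\theta\in[1,3]$, $V=a=\Delta=1$ and $K=\log n$. Let $H$ be uniform on $\{1,\ldots,d\}$. Let $Y$ be uniform on $\{3/2,5/2\}$ and independent of $(H,I)$, and let $X=1$ when $I=1$. For every $\pi$, this law has $\theta_0=2$ and margin 1, and it satisfies (V).

Put $t=n^{(\delta-1)/2}$ and fix an integer $k>2/\delta$. Set $\pi(h)=tZ_h$, where the $Z_h$ are independent binomial $(k,1/2)$ variables. We condition them to be even under one prior and odd under another. The two priors have equal moments of order $l<k$, since $\sum_x(-1)^x\binom kx x^l=0$.

Condition on the histories, and let $n_h$ be the number equal to $h$. Expand the probability of each censoring pattern in cell $h$ as a polynomial in $\pi(h)$. Summed over patterns, the absolute coefficients of degree $l$ equal $2^l\binom{n_h}l$. Since $E\binom{n_h}l\le(n/d)^l$, the total variation distance between the two mixtures of observed laws is at most

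$$
d\sum_{l\ge k}(2knt/d)^l=O(n^{1-k\delta/2})\to0.
$$

Under the odd prior, $\pi\ge t$. Multiplying the overshoot by $1\pm t/(2\pi)$ preserves (O) and the observed law, and changes the parameter to $2\pm t/2$. An honest interval therefore has length at least $t$ with probability at least $1-2\alpha-o(1)$. The same must hold under the even mixture.

Under the even prior, with probability tending to one, at least a fraction $2^{-k}$ of the cells have $\pi=0$. Such laws are regular with $r=\ell_n\asymp n^{-1/2}$. By averaging, one of them has the stated property for each $n$. $\square$

## Appendix C. Proof of Theorem 4.2

*The trimming point.* The number of censored gaps with observed length above $x$ is binomial, with mean $\nu(\pi1\{T-S_{j-1}>x\})$. For $x=(1+\varepsilon)D_n$, this mean is $o(k_n)$ by (4.1).

Now take $\varepsilon$ small and $x=(1-2\varepsilon)D_n$. If no gap of a subject starts in $[T-(1-\varepsilon)D_n,\ T-x)$, then one of its first $K$ gaps exceeds $\varepsilon D_n$. By (4.1), this has probability $o(1)$. The binomial mean is therefore at least $n^{1-(1-\varepsilon)^\gamma/2+o(1)}$, which is of larger order than $k_n$. Hence $\hat D/D_n\to1$ in probability.

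Put $s_n=T-D_n\asymp T$ and $\hat s=T-\hat D$. Choose $\delta_n\to0$ such that $\hat s$ lies between $s_\pm=s_n\pm\delta_nT$ with probability tending to one.

*Removing the censoring.* Define, from the uncensored gaps,

$$
G(\eta,s)=\sum_i\sum_j1\{S_{i,j-1}<s\}\varphi_{ij}(\eta).
$$

The left side $\hat G(\eta)$ of (4.2) differs from $G(\eta,\hat s)$ by fewer than $k_n$ terms. By (4.1) and a union bound, the longest gap that starts before $T$ is $O_P(D_n)$. Thus the difference is $O_P(k_nD_n^2)=o_P(\sqrt n)$, uniformly near $\eta_0$.

*The estimating function.* For each subject, $\min\{j:S_j\ge s\}$ is a bounded stopping time that increases with $s$. By optional sampling and independence, $G(\eta_0,s)$ is a martingale in $s$. Condition 4.1 bounds all conditional moments of the gaps uniformly. At most $1+2\delta_nT/y_0$ gaps per subject start in $[s_-,s_+]$. Doob's inequality gives

$$
E\sup_{s_-\le s\le s_+}|G(\eta_0,s)-G(\eta_0,s_-)|^2=O(n(1+\delta_nT))=o(nT).
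$$

The contribution of one subject to $G(\eta_0,s_-)$ has mean zero, covariance $s_n(\Sigma+o(1))$ and fourth moment $O(T^4)$. Since $T^2/n\to0$, Lyapunov's theorem gives

$$
Z_n:=(ns_n)^{-1/2}G(\eta_0,s_-)\to\mathcal N(0,\Sigma).
$$

*The derivative.* At $(\eta_0,s_-)$, the matrix $\partial G/\partial\eta^T$ has mean $-ns_n(\mathcal D+o(1))$, and its entries have variance $O(nT^2)$. Replacing $s_-$ by $\hat s$ changes it by $O_P(n(1+\delta_nT))=o_P(nT)$. The second derivatives are $O_P(nT)$, uniformly near $\eta_0$. Consequently, uniformly for bounded $x$,

$$
R_n(x):=(ns_n)^{-1/2}\hat G\big(\eta_0+(ns_n)^{-1/2}x\big)=Z_n-\mathcal Dx+o_P(1).
$$

This also holds on balls whose radii increase sufficiently slowly. With probability tending to one, the continuous map $x\mapsto x+\mathcal D^{-1}R_n(x)$ sends such a ball into itself. Brouwer's theorem provides a zero of $R_n$, and this zero equals $\mathcal D^{-1}Z_n+o_P(1)$.

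Finally, the first block of $\varphi_j$ does not involve $\sigma^2$. Thus $\mathcal D$ is block triangular, with $\mathcal D_{11}=\sigma^2\Gamma$ and $\Sigma_{11}=\sigma^4\Gamma$. The limiting covariance for $\theta$ is $\Gamma^{-1}$. $\square$
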